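# The optimal number of neurons in universal non-homogeneous state-affine systems with deterministic and stochastic inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-homogeneous state-affine systems with linear readouts are known to approximate every fading memory filter with uniformly bounded inputs. The number of neurons that this requires in the worst case is determined up to an absolute constant factor, for every weighting sequence, modulus of continuity, input dimension, and accuracy. It is at most four times the square root of the number needed by any reservoir with linear readout that is fixed before the target is known. The square-root bound is extended to arbitrary sets of bounded inputs, with a converse under constraints on degree and memory. For exponential weights and stationary ergodic inputs with finitely many values, the optimal exponent is computed exactly in terms of the entropy rate.

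## 1 Introduction

A ***non-homogeneous state-affine system (SAS)*** is a reservoir computer whose state map is affine in the state and polynomial in the input. It turns inputs $z_t\in[-1,1]^n$ into outputs $y_t\in\mathbb R$ through

$$
\mathbf x_t=p(z_t)\mathbf x_{t-1}+q(z_t),\qquad y_t=\mathbf W^\top\mathbf x_t. \tag{1.1}
$$

Here $\mathbf x_t,\mathbf W\in\mathbb R^N$, and $p$ and $q$ are polynomials with matrix and vector coefficients, respectively. The integer $N$ is the number of ***neurons***.

Grigoryeva and Ortega [9] proved that this family is ***universal***: every fading memory filter can be uniformly approximated by choosing $p$, $q$, and $\mathbf W$, even with $p$ nilpotent and contractive. They also transferred the result to almost surely bounded stochastic inputs. Their proof uses the Stone–Weierstrass theorem and gives no information about $N$. This paper determines how large $N$ has to be.

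Later work has gone in several directions. Gonon and Ortega [8] proved $L^p$ universality for trigonometric SAS. Cuchiero, Gonon, Grigoryeva, Ortega, and Teichmann [4] obtained the closest quantitative result for SAS that we know of. For scalar inputs, they realize Volterra series of order $d$ and lag $l$ with a fixed reservoir of dimension $(d+1)^{l+1}$, bound the error for analytic filters, and study random projections of that reservoir. Upper bounds for random echo state networks appear in [7, 12]. For the Lipschitz classes considered below, Pan, Hutter, and Bölcskei [17] identified the optimal scaling of the number of bits that describe a recurrent ReLU network.

The state dimension itself is the subject of realization theory. Exact realization by SAS is governed by Hankel ranks, as shown by Sontag [20] and, for semi-infinite inputs, by Daróczy, Ortega, Petreczky, and Rossmannek [5]. Song [19] uses Hankel ranks to find the state complexity of approximating linear memory kernels with algebraic decay.

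Our proofs borrow from other areas. The factorization of an array according to the ranks of its unfoldings is due to Nisan [15] and Oseledets [16]; see [18] for its connection with recurrent networks. Bounding each rank by the smaller side of the unfolding is used by Bachmayr, Nouy, and Schneider [2] for $L^2$ approximation in a fixed number of variables, with dimension-dependent constants. A similar saving is known for automata that accept finite languages [10]. Our lower bounds count sign patterns with Warren's theorem [21], following Alon, Frankl, and Rödl [1]; see also [11].

The rest of the paper has three main parts, with proofs in the appendices.

- Section 2 fixes the notation and provides the tools. The main new one is Lemma 2.2: arbitrary data on any $m$ words extend to an array whose unfoldings all have rank at most $10\sqrt m$.
- Section 3 treats deterministic inputs. For filters that are $1$-Lipschitz with respect to a weighting sequence $w$, Theorem 3.1 shows that the least number $N^*$ of neurons that guarantees an error below $\varepsilon$ satisfies
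$$
\lfloor R/16\rfloor\le N^*\le 4R,\qquad R=\max_k\min\Big\{\prod_{t<k}m_t,\ \prod_{t\ge k}m_t\Big\},\qquad m_t=(\lfloor w_t/\varepsilon\rfloor+1)^n.
$$
The theorem covers every modulus of continuity, so it contains the universality statement of [9]. Theorem 3.6 treats input sets with no product structure.
- Section 4 treats stochastic inputs. For weights $w_t=\lambda^t$ and a finite-valued stationary ergodic input with entropy rate $h$, approximating the same Lipschitz class in probability takes $\varepsilon^{-h/(2\log(1/\lambda))+o(1)}$ neurons.

To our knowledge, these are the first matching upper and lower bounds on the number of neurons in the SAS universality theorem. As in [9], the polynomials $p$ and $q$ may depend on the target.

## 2 Notation, definitions, and preliminary results

**Sequences and filters.** Both $\mathbb N$ and $\mathbb Z_-$ contain zero, and $\log$ is the natural logarithm. We write $|\cdot|$ for the maximum norm of $\mathbb R^n$ and $\|\cdot\|_2$ for Euclidean and spectral norms. Let $I:=[-1,1]^n$ and $K:=I^{\mathbb Z_-}$. Causal time-invariant filters are identified with their functionals $H:K\to\mathbb R$.

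A ***weighting sequence*** is a non-increasing map $w:\mathbb N\to(0,1]$ that tends to zero. The set $K$ is compact for the norm $\|\mathbf z\|_w:=\sup_{t\ge0}w_t|z_{-t}|$. A functional has the ***fading memory property*** [3] when it is continuous for this norm.

**Classes of fading memory filters.** A ***modulus*** is a continuous, concave, strictly increasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. Let $\mathcal F=\mathcal F_{w,\omega}$ be the set of functionals such that

$$
|H(\mathbf z)-H(\mathbf s)|\le\omega(\|\mathbf z-\mathbf s\|_w)\quad\text{for all }\mathbf z,\mathbf s\in K.
$$

Every fading memory functional lies in such a class: take $\omega(r)$ to be $r$ plus the least concave majorant of its modulus of continuity. We parametrize the accuracy $\varepsilon$ and the memory length $T$ by a ***resolution*** $\delta\in(0,w_0]$:

$$
\varepsilon:=\tfrac12\omega(2\delta),\qquad T:=\#\{t\in\mathbb N: w_t\ge\delta\}. \tag{2.1}
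$$

In the Lipschitz case $\omega(r)=r$ we have $\varepsilon=\delta$. For $\delta>w_0$, constant approximants suffice. We shall repeatedly use two facts.

**(F1)** On a set of diameter at most $d$, any $H\in\mathcal F$ differs by at most $\omega(d)/2$ from its ***midrange***, the mean of its supremum and infimum on that set.

**(F2)** Let $\emptyset\neq X\subset K$ and $f:X\to\{-\varepsilon,\varepsilon\}$. If points with different values are at distance at least $2\delta$, then $f$ extends to an element of $\mathcal F$. Indeed, $\omega$ is subadditive, so McShane's formula [13], $H(\mathbf z):=\inf_{\mathbf s\in X}\{f(\mathbf s)+\omega(\|\mathbf z-\mathbf s\|_w)\}$, gives an extension.

**State-affine functionals.** Put $M_p:=\max_I\|p\|_2$ and $M_q:=\max_I\|q\|_2$. Unless stated otherwise, a SAS has $N\ge1$ and $M_p<1$. The unique bounded solution of (1.1) then defines the fading memory functional

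$$
G(\mathbf z)=\mathbf W^\top\mathbf x(\mathbf z),\qquad \mathbf x(\mathbf z):=\sum_{j\ge0}p(z_0)\cdots p(z_{-j+1})\,q(z_{-j}). \tag{2.2}
$$

Iterating (1.1) $k$ times gives

$$
G(\mathbf z)=G_k(\mathbf z)+\mathbf W^\top p(z_0)\cdots p(z_{-k+1})\,\mathbf x(\dots,z_{-k-1},z_{-k}), \tag{2.3}
$$

where $G_k$ collects the terms with $j<k$ and depends only on $z_0,\dots,z_{-k+1}$.

The ***degree*** of a SAS is the largest degree of an entry of $p$ or $q$ in a single scalar variable. A SAS is ***triangular*** if every $p(z)$ is strictly upper triangular. In that case $p$ is nilpotent and $G=G_N$. Padding with zeros increases $N$ without changing $G$.

**Arrays and their ranks.** Let $A=A_0\times\dots\times A_{T-1}$ be a product of non-empty finite sets. Its elements are called ***words***. For $c:A\to\mathbb R$ and $0\le k<T$, let $\rho_k(c)$ be the rank of the $k$-th ***unfolding*** of $c$. This is the matrix with rows indexed by $(a_0,\dots,a_{k-1})$, columns indexed by $(a_k,\dots,a_{T-1})$, and entries $c(a)$. The first lemma puts the factorization of [15, 16] in state-space form.

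**Lemma 2.1.** *Let $\psi_{t,b}$, for $t<T$ and $b\in A_t$, be polynomials on $I$ of degree at most $D$ in each variable. For any $c:A\to\mathbb R$ and $\eta\in(0,1)$, the functional*

$$
G(\mathbf z)=\sum_{a\in A}c(a)\prod_{t<T}\psi_{t,a_t}(z_{-t}) \tag{2.4}
$$

*comes from a triangular SAS with degree at most $D$, with $M_p,M_q<\eta$, and with $\max\{1,\sum_{k<T}\rho_k(c)\}$ neurons.*

If only some words occur as inputs, we are free to choose $c$ on the others. The next lemma uses this freedom to lower all the ranks at once. Its bounds do not depend on $T$, on the sets $A_t$, or on which words occur.

**Lemma 2.2 (Completion).** *Let $S\subset A$ have $m\ge1$ elements and let $c:S\to[-B,B]$. Then $c$ has an extension $\tilde c:A\to\mathbb R$ such that*

$$
\rho_k(\tilde c)\le10\sqrt m\quad\text{for all }k<T,\qquad \max_A|\tilde c|\le(2\sqrt m-1)B.
$$

**Cells and polynomial smoothing.** Suppose that, for each $t<T$, the cube $I$ is partitioned into boxes (products of intervals) indexed by $A_t$. Let $a(\mathbf z)\in A$ list the boxes that contain $z_0,\dots,z_{-T+1}$. The level sets of $\mathbf z\mapsto a(\mathbf z)$ are the ***cells*** of the partition.

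**Lemma 2.3.** *Let $\mu\ge1$ and $j\ge2$ be integers, with $j$ even. There are random elements $\mathbf Y_{\mathbf z}$ of $K$, indexed by $\mathbf z\in K$, such that*

$$
\mathrm E\,\|\mathbf Y_{\mathbf z}-\mathbf z\|_w^j\le(9/\mu)^j\,n\sum_{t<T}w_t^j,
$$

*and such that, for every $c:A\to\mathbb R$, the functional $\mathbf z\mapsto\mathrm E[c(a(\mathbf Y_{\mathbf z}))]$ has the form (2.4) with $D=j(\mu-1)$.*

**Sign patterns.** The lower bounds use the following published result.

**Theorem 2.4 (Warren [21]).** *Let $f_1,\dots,f_m$ be real polynomials of degree at most $d\ge1$ in $\nu\le m$ variables. At most $(4edm/\nu)^\nu$ vectors in $\{-1,1\}^m$ have the form $(\operatorname{sign}f_1(\theta),\dots,\operatorname{sign}f_m(\theta))$ with $\theta\in\mathbb R^\nu$.*

## 3 Optimal universality results in the deterministic setup

We first approximate on all of $K$, which is the setting of [9]. We then allow the inputs to range over an arbitrary subset.

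### 3.1 The number of neurons for uniformly bounded inputs

For a resolution $\delta\in(0,w_0]$, define

$$
m_t:=(\lfloor w_t/\delta\rfloor+1)^n,\qquad P_k:=\prod_{t<k}m_t,\qquad P:=P_T,\qquad R:=\max_{0\le k\le T}\min\{P_k,P/P_k\}.
$$

Note that $m_t\ge2$ for $t<T$ and $m_t=1$ for $t\ge T$. Let $N^*(\varepsilon)$ be the least $N$ such that every $H\in\mathcal F$ admits a SAS with $N$ neurons and $\sup_K|H-G|<\varepsilon$.

**Theorem 3.1 (Optimal universality of SAS reservoir computers).** *Let $n$, $w$, $\omega$, and $\delta\in(0,w_0]$ be arbitrary, and let $\varepsilon$ be as in (2.1).*

**(i)** *For every $H\in\mathcal F$ and $\eta\in(0,1)$, there is a triangular SAS with at most $4R$ neurons, with $M_p,M_q<\eta$, and with $\sup_K|H-G|<\varepsilon$.*

**(ii)** *There is $H\in\mathcal F$ such that every SAS with $\sup_K|H-G|<\varepsilon$, of any degree, has at least $\lfloor R/16\rfloor$ neurons.*

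*Consequently,*

$$
\lfloor R/16\rfloor\le N^*(\varepsilon)\le4R.
$$

*Moreover, $\sqrt{P/m_0}\le R\le\sqrt P$.*

The degree can be controlled together with the number of neurons.

**Proposition 3.2.** *Some $H\in\mathcal F$ cannot be approximated with error below $\varepsilon$ by any SAS of degree less than $\lfloor w_0/\delta\rfloor$. Conversely, let $\gamma>0$ and let $j\ge2$ be even. If the error bound in Theorem 3.1(i) is relaxed to $\varepsilon+\omega(\gamma\delta)$, then the SAS can be taken of degree at most*

$$
\frac{9j}{\gamma\delta}\Big(n\sum_{t<T}w_t^j\Big)^{1/j}.
$$

Both degree bounds have order $1/\delta$ whenever some power of $w$ is summable. This includes the two standard families of weights, for which Theorem 3.1 gives exact leading constants.

**Corollary 3.3.** *Let $\omega(r)=r$ and let $\varepsilon\to0$.*

**(i)** *If $w_t=\lambda^t$ with $0<\lambda<1$, then*
$$
\log N^*(\varepsilon)=\frac{n\log^2(1/\varepsilon)}{4\log(1/\lambda)}+O(\log(1/\varepsilon)).
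$$

**(ii)** *If $w_t=(1+t)^{-\alpha}$ with $\alpha>0$, then*
$$
\log N^*(\varepsilon)=\frac n2\,\varepsilon^{-1/\alpha}\sum_{i\ge1}i^{-1/\alpha}\log(1+1/i)+O(\log(1/\varepsilon)).
$$

**Remark 3.4.** A reservoir of any kind that is fixed in advance, so that only its linear readout depends on $H$, needs at least $P$ neurons. This is the classical argument for Kolmogorov widths. Appendix 6.4 exhibits $P$ inputs at mutual distances at least $2\delta$. With fewer than $P$ neurons, the possible outputs on these inputs form a proper subspace of $\mathbb R^P$. Such a subspace misses an open orthant, and (F2) provides a target in that orthant. Adapting $p$ and $q$ therefore reduces the number of neurons from at least $P$ to at most $4\sqrt P$. This saving concerns the state dimension, not the number of coefficients.

**Remark 3.5.** The proof of Theorem 3.1(ii) uses only (2.3). It applies to all systems (1.1) with the echo state property, even if $p$ and $q$ are arbitrary maps and $M_p\ge1$. In particular, trigonometric SAS cannot improve the order.

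### 3.2 The number of neurons for arbitrary sets of inputs

Inputs such as band-limited signals or observations of a dynamical system fill only part of $K$. Their recent and remote values can be strongly dependent, so counting the smaller side of each unfolding need not give a square root. Lemma 2.2 restores it.

For a non-empty set $X\subset K$, let $\mathcal N_X(r)$ be the least number of closed $\|\cdot\|_w$-balls of radius $r$, centered in $K$, that cover $X$.

**Theorem 3.6.** *Let $X\subset K$ be non-empty and let $\delta,\varepsilon,T$ be as in (2.1).*

**(i)** *Let $0<r\le\delta$ and $Q:=(1+2r/\delta)^{nT}\mathcal N_X(r)$. For every $H\in\mathcal F$ and $\eta\in(0,1)$, there is a triangular SAS with $M_p,M_q<\eta$ and*

$$
\sup_X|H-G|\le4\varepsilon,\qquad N\le11\,T\sqrt Q,\qquad \text{degree}\le\frac{18}{r}\log_2\frac{24nT\sqrt Q}{\delta}.
$$

*The choice $r=\delta/(2nT)$ gives $N\le19\,T\sqrt{\mathcal N_X(r)}$.*

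**(ii)** *Let $N,L\ge1$ and $D\ge0$ be integers. Suppose that every $H\in\mathcal F$ admits a SAS with $N$ neurons and degree at most $D$ such that $|H-G|<\varepsilon/2$ and $|G-G_L|\le\varepsilon/2$ on $X$. Then*

$$
\mathcal N_X(2\delta)\le6\,(D+1)^nN^2\log_2\big(12(L+1)\big).
$$

For triangular systems one can take $L=N$ in (ii). In general it suffices that $\|\mathbf W\|_2M_qM_p^L/(1-M_p)\le\varepsilon/2$, so the size of the readout enters the conclusion only through an iterated logarithm.

**Corollary 3.7.** *Let $w_t=\lambda^t$ and $\omega(r)=r$. Let $N_X^*(\varepsilon)$ be the least $N$ such that every $H\in\mathcal F$ admits a triangular SAS with $N$ neurons, degree at most $\varepsilon^{-2}$, and $\sup_X|H-G|<\varepsilon$.*

**(i)** *There are $C,\varepsilon_0>0$, depending only on $n$ and $\lambda$, such that for every non-empty $X\subset K$ and every $\varepsilon<\varepsilon_0$,*
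$$
\Big|\log N_X^*(\varepsilon)-\tfrac12\log\mathcal N_X(\varepsilon)\Big|\le C\log(1/\varepsilon).
$$

**(ii)** *If $\mathcal N_X(r)=O(r^{-d})$, then $N_X^*(\varepsilon)=O\big(\varepsilon^{-d/2}\log^{1+d/2}(1/\varepsilon)\big)$.*

In particular, $N_X^*(\varepsilon)=\mathcal N_X(\varepsilon)^{1/2+o(1)}$ for every input set with $\log\mathcal N_X(\varepsilon)/\log(1/\varepsilon)\to\infty$.

## 4 Optimal universality results in the stochastic setup

We now drive the same deterministic systems by a stochastic process $\mathbf Z$ with values in $I$.

**Almost surely bounded inputs.** The criterion used in [9] is the essential supremum of the error. Let $X\subset K$ be the support of the law of $(Z_t)_{t\le0}$. Since $H-G$ is continuous,

$$
\|H(\mathbf Z)-G(\mathbf Z)\|_{L^\infty}=\sup_X|H-G|.
$$

The following statement is an immediate consequence.

**Corollary 4.1.** *The SAS in Theorem 3.1(i) satisfies $\sup_{\mathbf Z}\|H(\mathbf Z)-G(\mathbf Z)\|_{L^\infty}<\varepsilon$, where $\mathbf Z$ ranges over all $I$-valued processes. The lower bound in Theorem 3.1(ii) holds for the $L^\infty$ error of any single process with support $K$. For a process with arbitrary support $X$, Theorem 3.6 and Corollary 3.7 hold with the $L^\infty$ error in place of the uniform error on $X$.*

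**Ergodic inputs.** If the approximation may fail with a fixed probability, the entropy rate takes the place of the covering number. Let $(Z_t)_{t\in\mathbb Z}$ be stationary and ergodic, with values in a finite set $\mathcal A\subset I$ and with entropy rate $h$, measured in nats. For $\kappa\in(0,1/2)$, let $N_{\mathbf Z}^*(\varepsilon,\kappa)$ be the least $N$ such that every $H\in\mathcal F$ admits a SAS with $N$ neurons and

$$
\mathbb P\big(|H(\mathbf Z)-G(\mathbf Z)|\ge\varepsilon\big)\le\kappa.
$$

No restriction is placed on degree, memory, or readout norm.

**Theorem 4.2.** *Let $w_t=\lambda^t$, let $\omega$ be any modulus, and let $\varepsilon=\omega(2\delta)/2$. For every $\kappa\in(0,1/2)$,*

$$
\lim_{\delta\to0}\frac{\log N_{\mathbf Z}^*(\varepsilon,\kappa)}{\log(1/\delta)}=\frac{h}{2\log(1/\lambda)}.
$$

*This exponent is attained by triangular SAS of degree less than $\#\mathcal A$, with $M_p$ and $M_q$ arbitrarily small.*

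## 5 Conclusion

In the setting of the SAS universality theorem, the worst-case number of neurons is now known up to an absolute constant factor. The bound is attained by nilpotent, contractive systems. The underlying square-root relation with the size of the input set extends to arbitrary subsets and to finite-valued ergodic processes.

The bounds for arbitrary subsets are less precise than those for $K$. In particular, we have not determined the optimal exponent for every input set with polynomially growing covering numbers. Our results concern the existence of approximants and do not address how to learn them from data.

## 6 Appendices

### 6.1 Proof of Lemma 2.1

If $c=0$, take $N=1$ and $p=q=0$. Otherwise, for $k<T$, let $V_k$ be the row space of the $k$-th unfolding, viewed as a space of functions on $A_k\times\dots\times A_{T-1}$. Put $V_T:=\mathbb R$. Let $f_k$ be a column vector whose entries form a basis of $V_k$, with $f_0=c$ and $f_T=1$.

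Fixing the first argument of a function in $V_k$ gives an element of $V_{k+1}$. Hence there are matrices $C_k(b)$, $b\in A_k$, with $f_k(b,\cdot)=C_k(b)f_{k+1}(\cdot)$. It follows that $c(a)=C_0(a_0)\cdots C_{T-1}(a_{T-1})$. Setting $B_k(z):=\sum_b\psi_{k,b}(z)C_k(b)$, we obtain

$$
G(\mathbf z)=B_0(z_0)B_1(z_{-1})\cdots B_{T-1}(z_{-T+1}).
$$

Take the state space $\bigoplus_{k<T}\mathbb R^{\rho_k(c)}$, whose block $0$ is one-dimensional, and let $\gamma>0$. Let $p(z)$ have the blocks $\gamma B_k(z)$ in positions $(k,k+1)$, for $k\le T-2$, and zeros elsewhere. Let $q(z)$ have $\gamma B_{T-1}(z)$ in its last block and zeros elsewhere. Put $\mathbf W:=\gamma^{-T}(1,0,\dots,0)^\top$.

Only the term $j=T-1$ of (2.2) contributes to the output, and it equals $G(\mathbf z)$. For small $\gamma$ we have $M_p,M_q<\eta$. ∎

### 6.2 Proof of Lemma 2.2

We hash within small groups and recurse on the collisions. Both devices come from perfect hashing [6, 14]. What has to be added is a choice of groups and of hash function that keeps every unfolding of low rank. We argue by induction on $m$.

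*Groups.* Call a prefix $u=(a_0,\dots,a_{k-1})$, $0\le k\le T$, *heavy* if more than $\sqrt m$ words of $S$ begin with it. There are at most $\sqrt m$ heavy prefixes of each length, and none of length $T$. For $a\in A$, let $g(a)$ be the shortest prefix of $a$ that is not heavy.

*Keys.* Let $s:=\lfloor4\sqrt m\rfloor$. Choose $\chi_t(b)\in\mathbb Z/s\mathbb Z$ independently and uniformly, for $t<T$ and $b\in A_t$, and define

$$
\operatorname{key}(a):=\Big(g(a),\ \sum_{t<T}\chi_t(a_t)\Big).
$$

Call $a\in S$ *isolated* if no other word of $S$ has the same key. At most $\sqrt m-1$ other words of $S$ begin with $g(a)$. Each differs from $a$ in some position, so it has the same second key component with probability $1/s$. Thus $a$ fails to be isolated with probability at most $(\sqrt m-1)/s\le1/4$. Fix the $\chi_t$ so that the set $S'$ of non-isolated words has at most $m/4$ elements.

*Ranks.* We claim that every array of the form $f=\tau\circ\operatorname{key}$ satisfies $\rho_k(f)\le5\sqrt m$. Let $u$ be a prefix of length $k$ that is not heavy. For every continuation $v=(a_k,\dots,a_{T-1})$, the prefix $g(uv)$ is determined by $u$. The row $v\mapsto f(uv)$ is therefore a function of $\sum_{t\ge k}\chi_t(a_t)$. All such rows lie in one space of dimension at most $s$. There are at most $\sqrt m$ other rows, which proves the claim.

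*Recursion.* If $S'$ is empty, as it is when $m=1$, put $c':=0$. Otherwise let $c'$ be the extension of $c|_{S'}$ given by the induction hypothesis. In both cases,

$$
\rho_k(c')\le5\sqrt m,\qquad \max_A|c'|\le(\sqrt m-1)B.
$$

Set $\tau(\operatorname{key}(a)):=c(a)-c'(a)$ for isolated $a$, and $\tau:=0$ on all other keys. Let $\tilde c:=c'+\tau\circ\operatorname{key}$. Then $\tilde c=c$ on the isolated words. The same holds on $S'$, because no word of $S'$ shares its key with an isolated word. Finally, $\rho_k(\tilde c)\le10\sqrt m$ and $|\tilde c|\le B+2\max_A|c'|\le(2\sqrt m-1)B$. ∎

### 6.3 Proof of Lemma 2.3

Let $\Theta$ be a random variable on $[-\pi,\pi]$ whose density is the generalized Jackson kernel

$$
J(\varphi):=\frac1{c_J}\Big(\frac{\sin(\mu\varphi/2)}{\sin(\varphi/2)}\Big)^{j+2},
$$

where $c_J$ is the normalizing constant. This is an even trigonometric polynomial of degree $(j/2+1)(\mu-1)\le D$.

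The quotient of sines is at least $2\mu/\pi$ for $|\varphi|\le\pi/\mu$, so $c_J\ge(2\pi/\mu)(2\mu/\pi)^{j+2}$. Its absolute value is at most $\min\{\mu,\pi/|\varphi|\}$ on $[-\pi,\pi]$. Splitting the integral at $|\varphi|=\pi/\mu$ gives

$$
c_J\,\mathrm E|\Theta|^j\le2\pi^{j+1}\mu\Big(\frac1{j+1}+1\Big)\le\frac83\pi^{j+1}\mu.
$$

Since $j\ge2$, it follows that

$$
\mathrm E|\Theta|^j\le\frac{\pi^2}3\Big(\frac{\pi^2}{2\mu}\Big)^j\le\Big(\frac9\mu\Big)^j.
$$

Let $\Theta_{t,i}$, for $t<T$ and $1\le i\le n$, be independent copies of $\Theta$. Define $\mathbf Y_{\mathbf z}$ by $Y_{-t}^i:=\cos(\arccos z_{-t}^i+\Theta_{t,i})$ for $t<T$, and by $Y_{-t}:=z_{-t}$ for $t\ge T$. Then $\|\mathbf Y_{\mathbf z}-\mathbf z\|_w^j\le\sum_{t,i}w_t^j|\Theta_{t,i}|^j$, which gives the moment bound.

For an interval $E$,

$$
\mathbb P(\cos(\theta+\Theta)\in E)=\int_{-\pi}^\pi\mathbf 1_E(\cos\varphi)J(\varphi-\theta)\,d\varphi.
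$$

This is an even trigonometric polynomial in $\theta$ of degree at most $D$, and hence a polynomial in $\cos\theta$ of degree at most $D$. By independence, the probability $\psi_{t,b}(z_{-t})$ that $Y_{-t}$ lies in box $b$ is a product of $n$ such polynomials, and $\mathbb P(a(\mathbf Y_{\mathbf z})=a)=\prod_{t<T}\psi_{t,a_t}(z_{-t})$. This yields (2.4). ∎

### 6.4 Proof of Theorem 3.1 and Proposition 3.2

Put $\ell_t:=\lfloor w_t/\delta\rfloor+1$, so that $m_t=\ell_t^n$.

**Upper bounds.** For $t<T$, partition $I$ into $m_t$ cubes of side $2/\ell_t$. The cells have diameter at most $2\delta'$, where

$$
\delta':=\max\Big\{\max_{t<T}\frac{w_t}{\ell_t},\ w_T\Big\}<\delta.
$$

Let $c(a)$ be the midrange of $H$ on cell $a$. With the notation of Lemma 2.3, put $G(\mathbf z):=\mathrm E[c(a(\mathbf Y_{\mathbf z}))]$ and $v_j:=(n\sum_{t<T}w_t^j)^{1/j}$. By (F1) and Jensen's inequality,

$$
|G(\mathbf z)-H(\mathbf z)|\le\tfrac12\omega(2\delta')+\mathrm E\,\omega(\|\mathbf Y_{\mathbf z}-\mathbf z\|_w)\le\tfrac12\omega(2\delta')+\omega(9v_j/\mu).
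$$

Since $\omega(2\delta')/2<\varepsilon$, the right side is below $\varepsilon$ for large $\mu$. For $\mu=\lceil9v_j/(\gamma\delta)\rceil$ it is below $\varepsilon+\omega(\gamma\delta)$, and the degree $j(\mu-1)$ obeys the bound in Proposition 3.2.

The $k$-th unfolding of $c$ has size $P_k\times(P/P_k)$. Let $k_0$ be the last index with $P_{k_0}\le P/P_{k_0}$. Then $0\le k_0<T$. As $P_{k+1}\ge2P_k$ for $k<T$,

$$
\sum_{k<T}\rho_k(c)\le\sum_{k\le k_0}P_k+\sum_{k_0<k<T}\frac P{P_k}\le2P_{k_0}+\frac{2P}{P_{k_0+1}}\le4R.
$$

Lemma 2.1 now provides the required SAS. We also have $R^2\ge P_{k_0}\cdot P/P_{k_0+1}=P/m_{k_0}\ge P/m_0$, while $R^2\le P$ follows from the definition.

**Lower bound on the number of neurons.** For $t<T$, let $\Gamma_t\subset I$ be the grid with $\ell_t$ equally spaced values in each coordinate, endpoints included. Its spacing is $2/(\ell_t-1)\ge2\delta/w_t$. The $P$ sequences with $z_{-t}\in\Gamma_t$ for $t<T$ and $z_{-t}=0$ for $t\ge T$ are therefore at mutual distances at least $2\delta$.

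We may assume that $\rho:=\lfloor R/16\rfloor\ge1$. Let $k$ attain the maximum that defines $R$. Choose $R$ distinct elements of $\Gamma_0\times\dots\times\Gamma_{k-1}$ and $R$ distinct elements of $\Gamma_k\times\dots\times\Gamma_{T-1}$. Let $\mathbf z^{il}$ be the grid sequence formed by the $i$-th element of the first list and the $l$-th element of the second.

An $R\times R$ matrix of rank at most $\rho$ is the product of an $R\times\rho$ and a $\rho\times R$ matrix. Its entries are thus $R^2$ quadratic polynomials in $2R\rho$ variables. By Theorem 2.4, the number of $\pm1$ sign matrices obtained in this way is at most

$$
(4eR/\rho)^{2R\rho}\le(64e)^{R^2/8}<2^{R^2}.
$$

Here we used that the left side increases with $\rho$ on $(0,R/16]$ and that $64e<256$. Choose a sign matrix $\sigma$ that is not obtained. By (F2), there is $H\in\mathcal F$ with $H(\mathbf z^{il})=\varepsilon\sigma_{il}$.

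If $\sup_K|H-G|<\varepsilon$, then the matrix $(G(\mathbf z^{il}))_{i,l}$ has signs $\sigma$, so its rank is at least $\rho+1$. By (2.3), its entries have the form $\alpha_i+\mathbf b_i^\top\mathbf x_l$ with $\mathbf b_i,\mathbf x_l\in\mathbb R^N$, so its rank is at most $N+1$. Hence $N\ge\rho$.

**Lower bound on the degree.** Take $\ell_0$ grid sequences that differ only in the first coordinate of $z_0$. By (F2), some $H\in\mathcal F$ takes the values $\pm\varepsilon$ alternately on them. By (2.3) with $k=1$, a SAS functional is a polynomial in that coordinate, of degree at most that of the SAS. An error below $\varepsilon$ forces $\ell_0-1=\lfloor w_0/\delta\rfloor$ sign changes. ∎

### 6.5 Proof of Corollary 3.3

Here $\delta=\varepsilon$. Since $N^*\ge\max\{1,\lfloor R/16\rfloor\}\ge R/32$, Theorem 3.1 gives $\log N^*=\frac12\log P+O(\log(1/\varepsilon))$.

In case (i), $T=\log(1/\varepsilon)/\log(1/\lambda)+O(1)$, and

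$$
\log P=n\sum_{t<T}\log(\lambda^t/\varepsilon)+O(T)=\frac{n\log^2(1/\varepsilon)}{2\log(1/\lambda)}+O(\log(1/\varepsilon)).
$$

In case (ii), use $\log(\lfloor x\rfloor+1)=\sum_{1\le i\le x}\log(1+1/i)$ and exchange the sums to get

$$
\log P=n\sum_{i\ge1}\big\lfloor(i\varepsilon)^{-1/\alpha}\big\rfloor\log(1+1/i).
$$

Removing the floors changes the part of the sum with $i\le1/\varepsilon$ by at most $\log(1+1/\varepsilon)$. It changes the remaining part by at most $\sum_{i>1/\varepsilon}(i\varepsilon)^{-1/\alpha}/i=O(1)$. ∎

### 6.6 Proof of Theorem 3.6

**Part (i).** We use a randomly shifted grid. For each $t<T$ and each of the $n$ coordinates, cut the real line into half-open intervals of length $2\delta/w_t$, with independent uniform offsets. Intersecting with $[-1,1]$ gives box partitions of $I$ whose cells have diameter at most $2\delta$.

Cover $X$ by $\mathcal N_X(r)$ balls of radius $r$ and double their radii. An interval of length $4r/w_t$ meets on average at most $1+2r/\delta$ grid intervals. By independence, a doubled ball meets on average at most $(1+2r/\delta)^{nT}$ cells. We can therefore fix the offsets so that the set $S$ of cells that meet a doubled ball has at most $Q$ elements.

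For $a\in S$, let $c(a)$ be the midrange of $H$ on cell $a$. On $K$ we have $|H-H(\mathbf 0)|\le\omega(1)$. Apply Lemma 2.2 to $c-H(\mathbf 0)$ and add the constant back, which raises each rank by at most one. This gives an extension $\tilde c$ of $c$ with

$$
\rho_k(\tilde c)\le11\sqrt Q,\qquad|\tilde c-H(\mathbf 0)|\le2\sqrt Q\,\omega(1).
$$

Let $\mu:=\lceil18/r\rceil$, and let $j$ be the least even integer with $2^j\ge6nT\sqrt Q/\delta$. Put $G(\mathbf z):=\mathrm E[\tilde c(a(\mathbf Y_{\mathbf z}))]$. We have $\mu-1<18/r$ and $2\le j\le\log_2(24nT\sqrt Q/\delta)$. Lemmas 2.3 and 2.1 thus realize $G$ with the stated degree and number of neurons.

Let $\mathbf z\in X$. If $\|\mathbf Y_{\mathbf z}-\mathbf z\|_w\le r$, then $\mathbf Y_{\mathbf z}$ lies in a doubled ball, so $a(\mathbf Y_{\mathbf z})\in S$. In that case (F1) gives

$$
|\tilde c(a(\mathbf Y_{\mathbf z}))-H(\mathbf z)|\le\varepsilon+\omega(r)\le3\varepsilon.
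$$

By Markov's inequality and Lemma 2.3, the complementary event has probability at most $nT2^{-j}$. On that event the same difference is at most $3\sqrt Q\,\omega(1)\le6\sqrt Q\,\varepsilon/\delta$, because concavity gives $\omega(1)\le\omega(\delta)/\delta\le2\varepsilon/\delta$. By the choice of $j$, this event contributes at most $\varepsilon$ to the expectation. Hence $|G(\mathbf z)-H(\mathbf z)|\le4\varepsilon$.

For $r=\delta/(2nT)$ we have $Q\le e\,\mathcal N_X(r)$, and $11\sqrt e<19$.

**Part (ii).** Let $\mathbf z^1,\dots,\mathbf z^m$ be a maximal subset of $X$ with mutual distances at least $2\delta$. It is finite because $K$ is compact, and maximality gives $m\ge\mathcal N_X(2\delta)$. By (F2) and the hypothesis, the vectors $(G_L(\mathbf z^i))_{i\le m}$ realize all $2^m$ sign patterns.

Each $G_L(\mathbf z^i)$ is a polynomial of degree at most $L+1$ in the coefficients of $p$, $q$, and $\mathbf W$. These number at most $\nu:=3(D+1)^nN^2$, and we add dummy variables to reach $\nu$. If $m\le\nu$, the claim holds. Otherwise put $x:=m/\nu$. Theorem 2.4 and the inequality $x\le1.1\cdot2^{x/2}$ give

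$$
2^x\le4e(L+1)x\le12(L+1)2^{x/2}.
$$

Therefore $m\le2\nu\log_2(12(L+1))$. ∎

### 6.7 Proof of Corollary 3.7

Let $\delta:=\varepsilon/5$, so that $T=O(\log(1/\varepsilon))$. In the proof of (i), all implied constants depend only on $n$ and $\lambda$.

A ball of radius $4\varepsilon$ in $K$ is covered by $20^{nT}$ balls of radius $\delta$. To see this, split each of its first $nT$ coordinate intervals into $20$ equal parts, and set the remaining coordinates of the centers to zero. Hence

$$
\mathcal N_X(4\varepsilon)\le\mathcal N_X(\varepsilon)\le\mathcal N_X(\delta)\le20^{nT}\mathcal N_X(4\varepsilon). \tag{6.1}
$$

Each cell of Appendix 6.4 lies in a ball of radius $\delta$, so $\log\mathcal N_X(\delta)\le\log P=O(\log^2(1/\varepsilon))$.

Apply Theorem 3.6(i) with $r=\delta$. The error is at most $4\delta<\varepsilon$. The degree is $O(\varepsilon^{-1}\log^2(1/\varepsilon))$, which is below $\varepsilon^{-2}$ for small $\varepsilon$. Thus

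$$
N_X^*(\varepsilon)\le11\,T\,3^{nT/2}\sqrt{\mathcal N_X(\delta)}.
$$

Next apply Theorem 3.6(ii) with resolution $2\varepsilon$, with $L=N=N_X^*(\varepsilon)$, and with $D=\lfloor\varepsilon^{-2}\rfloor$. Since $\log N=O(\log^2(1/\varepsilon))$, we get

$$
\log\mathcal N_X(4\varepsilon)\le2\log N_X^*(\varepsilon)+O(\log(1/\varepsilon)).
$$

Together with (6.1), these two bounds prove (i).

For (ii), apply Theorem 3.6(i) with $r=\delta/(2nT)$. Then $Q=O((T/\varepsilon)^d)$, the degree is again $O(\varepsilon^{-1}\log^2(1/\varepsilon))$, and $N=O(T^{1+d/2}\varepsilon^{-d/2})$. ∎

### 6.8 Proof of Theorem 4.2

**Upper bound.** We have $T=\log(1/\delta)/\log(1/\lambda)+O(1)$. Fix $\gamma>0$. By the Shannon–McMillan theorem, for large $T$ there is a set $S\subset\mathcal A^T$ with $\#S\le e^{(h+\gamma)T}$ that contains $(Z_0,\dots,Z_{-T+1})$ with probability at least $1-\kappa$.

For $a\in S$, let $c(a)$ be the midrange of $H$ on the set of sequences with $(z_0,\dots,z_{-T+1})=a$. This set has diameter at most $2w_T<2\delta$, so $|H-c(a)|<\varepsilon$ on it. Extend $c$ by Lemma 2.2.

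For $b\in\mathcal A$, let $\psi_b$ be a product of $\#\mathcal A-1$ affine functions that equals one at $b$ and vanishes on the rest of $\mathcal A$. Lemma 2.1, applied with $\psi_{t,b}=\psi_b$, gives a triangular SAS with at most $10\,Te^{(h+\gamma)T/2}$ neurons. Its error is below $\varepsilon$ whenever the last $T$ inputs form a word of $S$. Let $\delta\to0$ and then $\gamma\to0$.

**Lower bound.** We may assume $h>0$, so that $\#\mathcal A\ge2$. A general SAS can use the entire past, so we condition on the remote past and treat the state that it produces as a free parameter.

Let $\Delta$ be the least distance between distinct points of $\mathcal A$, and put

$$
L:=\#\{t\in\mathbb N:\lambda^t\Delta\ge2\delta\}=\frac{\log(1/\delta)}{\log(1/\lambda)}+O(1).
$$

Let $U:=(Z_0,\dots,Z_{-L+1})$ and $V:=(Z_t)_{t\le-L}$, and let $\pi_v$ be the conditional law of $U$ given $V=v$. Fix $0<\gamma<h/2$ and set $N:=\lfloor e^{(h-2\gamma)L/2}\rfloor$.

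*Step 1: most of the conditional mass lies on unlikely words.* Let $\xi_t$ be the conditional probability of the observed value of $Z_t$ given $(Z_s)_{s<t}$. Then $\pi_V(U)=\prod_{t=-L+1}^0\xi_t$ almost surely. The sequence $-\log\xi_t$ is stationary and ergodic with mean $h$, so Birkhoff's theorem gives $-L^{-1}\log\pi_V(U)\to h$ almost surely. With $J_v:=\{a\in\mathcal A^L:\pi_v(a)\le e^{-(h-\gamma)L}\}$, it follows that

$$
\mathrm E[\pi_V(J_V)]=\mathbb P(U\in J_V)\to1. \tag{6.2}
$$

*Step 2: small systems produce few sign patterns.* Write $G(v,a)$ for the output with remote past $v$ and recent word $a$. Put $s_{G,v}(a):=1$ if $G(v,a)>0$, and $s_{G,v}(a):=-1$ otherwise. Let $\Sigma$ be the set of all patterns $s_{G,v}$, as $v$ varies and $G$ ranges over the SAS with $N$ neurons.

By (2.3), $G(v,a)-\tau$ is a polynomial of degree at most $L+2$ in $\tau$ and in the entries of $\mathbf W$, $\mathbf x(v)$, and $p(b),q(b)$ for $b\in\mathcal A$. These are at most $\nu:=5N^2\#\mathcal A$ variables. For small $\tau>0$, these polynomials are all non-zero and have signs $s_{G,v}$. Theorem 2.4 gives

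$$
\#\Sigma\le\big(4e(L+2)(\#\mathcal A)^L\big)^\nu,
$$

and this inequality is trivially true if $(\#\mathcal A)^L<\nu$. Hence $\log\#\Sigma=O(Le^{(h-2\gamma)L})$.

*Step 3: a random target is far from all these patterns.* Let $\sigma:\mathcal A^L\to\{-1,1\}$ have independent uniform values, and let $\beta:=(1/2-\kappa)/2$. Define

$$
d_v(s,\sigma):=\sum_{a\in J_v}\pi_v(a)\mathbf 1\{s(a)\ne\sigma(a)\}.
$$

For fixed $v$ and $s$, its mean is $\pi_v(J_v)/2$. Since $\sum_{a\in J_v}\pi_v(a)^2\le e^{-(h-\gamma)L}$, Hoeffding's inequality and a union bound give, for every $v$,

$$
\mathbb P_\sigma\Big(\min_{s\in\Sigma}d_v(s,\sigma)\le\tfrac12\pi_v(J_v)-\beta\Big)\le\theta_L:=\#\Sigma\cdot\exp\big(-2\beta^2e^{(h-\gamma)L}\big).
$$

Consequently $\mathrm E_\sigma\min_s d_v(s,\sigma)\ge\frac12\pi_v(J_v)-\beta-\theta_L$. By Step 2, $\theta_L\to0$. Integrating in $v$ and using (6.2), we find, for every large $L$, a fixed $\sigma$ with

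$$
\mathrm E\Big[\min_{s\in\Sigma}d_V(s,\sigma)\Big]>\kappa.
$$

Sequences in $\mathcal A^{\mathbb Z_-}$ whose last $L$ inputs differ are at distance at least $2\delta$. By (F2), there is $H\in\mathcal F$ with $H(\mathbf Z)=\varepsilon\sigma(U)$. If $s_{G,V}(U)\ne\sigma(U)$, then $|H(\mathbf Z)-G(\mathbf Z)|\ge\varepsilon$. Every SAS with at most $N$ neurons therefore satisfies

$$
\mathbb P\big(|H(\mathbf Z)-G(\mathbf Z)|\ge\varepsilon\big)\ge\mathrm E[d_V(s_{G,V},\sigma)]>\kappa.
$$

Thus $N_{\mathbf Z}^*(\varepsilon,\kappa)\ge e^{(h-2\gamma)L/2}$ for all small $\delta$. Letting $\delta\to0$ and then $\gamma\to0$ completes the proof. ∎

## References

1. N. Alon, P. Frankl, and V. Rödl. Geometrical realization of set systems and probabilistic communication complexity. *Proc. FOCS*, 1985.
2. M. Bachmayr, A. Nouy, and R. Schneider. Approximation by tree tensor networks in high dimensions: Sobolev and compositional functions. arXiv:2112.01474.
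3. S. Boyd and L. Chua. Fading memory and the problem of approximating nonlinear operators with Volterra series. *IEEE Trans. Circuits Syst.* 32, 1985.
4. C. Cuchiero, L. Gonon, L. Grigoryeva, J.-P. Ortega, and J. Teichmann. Discrete-time signatures and randomness in reservoir computing. *IEEE Trans. Neural Netw. Learn. Syst.* 33, 2022.
5. B. Daróczy, J.-P. Ortega, M. Petreczky, and F. Rossmannek. The shape of memory: topological realization theory for state-affine systems. arXiv:2612.26108.
6. M. Fredman, J. Komlós, and E. Szemerédi. Storing a sparse table with $O(1)$ worst case access time. *J. ACM* 31, 1984.
7. L. Gonon, L. Grigoryeva, and J.-P. Ortega. Approximation bounds for random neural networks and reservoir systems. *Ann. Appl. Probab.* 33, 2023.
8. L. Gonon and J.-P. Ortega. Reservoir computing universality with stochastic inputs. *IEEE Trans. Neural Netw. Learn. Syst.* 31, 2020.
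9. L. Grigoryeva and J.-P. Ortega. Universal discrete-time reservoir computers with stochastic inputs and linear readouts using non-homogeneous state-affine systems. *J. Mach. Learn. Res.* 19, 2018.
10. H. Gruber and M. Holzer. On the average state and transition complexity of finite languages. *Theoret. Comput. Sci.* 387, 2007.
11. B. Khavari and G. Rabusseau. Lower and upper bounds on the VC-dimension of tensor network models. arXiv:2106.11827.
12. Z. Li and Y. Yang. Universality and approximation bounds for echo state networks with random weights. arXiv:2206.05669.
13. E. J. McShane. Extension of range of functions. *Bull. Amer. Math. Soc.* 40, 1934.
14. I. Müller, P. Sanders, R. Schulze, and W. Zhou. Retrieval and perfect hashing using fingerprinting. *Proc. SEA*, 2014.
15. N. Nisan. Lower bounds for non-commutative computation. *Proc. STOC*, 1991.
16. I. V. Oseledets. Tensor-train decomposition. *SIAM J. Sci. Comput.* 33, 2011.
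17. Y. Pan, C. Hutter, and H. Bölcskei. Metric-entropy limits on the approximation of nonlinear dynamical systems. arXiv:2407.01250.
18. G. Rabusseau, T. Li, and D. Precup. Connecting weighted automata and recurrent neural networks through spectral learning. arXiv:1807.01406.
19. Y. Song. The cost of long memory: state, context, and stability complexity in sequence models. arXiv:2610.08816.
20. E. D. Sontag. Realization theory of discrete-time nonlinear systems: Part I, the bounded case. *IEEE Trans. Circuits Syst.* 26, 1979.
21. H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133, 1968.
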